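# Nonconvergence and Undecidability of the DC Iterates for Convexity-Preserving Nuclear-Norm Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang and Yamada proved that, for convexity-preserving regularizers, every limit point of their DC (Difference-of-Convex) algorithm is a global minimizer. We show that this guarantee cannot be upgraded to convergence of the iterates, even for a standard low-rank model in which every iterate is uniquely determined. For the Moreau enhanced nuclear norm with any nonconvexity parameter $\gamma\in(0,1]$, we construct an instance with six measurements on which the exact algorithm, started from zero, alternately approaches two different minimizers. Meanwhile, the cost converges doubly exponentially. The same construction simulates any two-counter machine, so it is undecidable from rational problem data whether the iterates converge. In contrast, under the assumptions of Zhang and Yamada, the fitted measurements always converge, and uniquely determined iterates converge whenever the first kernel function is polyhedral.**

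***Index Terms*—DC programming, convexity-preserving models, nuclear norm, convergence of iterates, undecidability**

## I. Introduction

Sparse vectors and low-rank matrices are commonly estimated by minimizing a cost of the form

$$J(x):=\tfrac12\|y-Ax\|_2^2+\lambda\Psi(x),\qquad\lambda>0. \tag{1}$$

Convexity-preserving regularizers reduce estimation bias by making $\Psi$ nonconvex while keeping $J$ convex. Zhang and Yamada [1] (see also [2]) introduced the class

$$\Psi(x):=\psi_1(x)-\inf_v\{\psi_2(v)+\phi(Dx-v)\}, \tag{2}$$

where the kernels $\psi_1,\psi_2$ are proper, lower semicontinuous and convex, and $\phi$ is convex and twice continuously differentiable. This class contains the GMC [3], LiGME [4] and SSR [5] models. They minimize (1) by a DC algorithm and prove that all its limit points are global minimizers [1, Thm. 1]. When $J$ has several minimizers, this leaves open whether the estimates settle on one of them.

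Nonconvergent DC iterations are discussed in [6], and they are easy to produce by switching between solutions of a subproblem that has several. The substantial question concerns uniquely determined iterates, and here existing results suggest convergence. Bounded DC iterates converge for continuous subanalytic costs if the subtrahend has a locally Lipschitz gradient and one component is strongly convex [7]. The counterexamples of Bolte and Pauwels [8] for several convex optimization methods, and those of [9] for the Frank–Wolfe method, use functions specially interpolated from infinitely many prescribed level sets. The usual instances of (2), by comparison, are semialgebraic.

In this paper, we give a negative answer for one of these usual instances, the Moreau enhanced nuclear-norm model [4], [10]:

$$J(X)=\tfrac12\|y-\mathcal AX\|_2^2+\|X\|_*-\min_V\Big\{\|V\|_*+\tfrac\gamma2\|\mathcal A(X-V)\|_2^2\Big\}, \tag{3}$$

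where $\gamma\in(0,1]$. We design only the linear operator $\mathcal A$ and the observation $y$. The initial point is zero, and the subproblems are solved exactly.

We first identify what does converge (Theorem 1). We then construct uniquely determined iterates with two limit points (Theorem 2), and show that convergence of such iterates is undecidable (Theorem 3). In particular, uniqueness of the iterates cannot replace the strong convexity assumed in [7], even for a convex semialgebraic cost. We know of no earlier example of this kind.

### *Notation*

The symbol $\|\cdot\|_2$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_*$ is the nuclear norm. We write $\mathcal A^*$ for the adjoint of $\mathcal A$, $P_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$, and $E_{jl}$ for a matrix unit. Linear forms are identified with vectors. A function is polyhedral if its epigraph is a polyhedron.

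## II. The DC Algorithm and What Converges

### *A. Formulation*

Write $J=g-h$, where

$$g(x):=\tfrac12\|y-Ax\|_2^2+\lambda\psi_1(x),\qquad h(x):=\lambda\inf_v\{\psi_2(v)+\phi(Dx-v)\}.$$

We adopt the assumptions of [1, Thm. 1].

**Assumption 1.** For all $\zeta$, $A^TA\succeq\lambda D^T\nabla^2\phi(\zeta)D$. The infimum in (2) is attained for every $x$. The set $\arg\min J$ is nonempty and bounded.

---

**Algorithm 1:** The DC algorithm of [1]

Given $x_0$, perform the following for $k=0,1,\dots$

**Step 1:** take $v_k\in\arg\min_v\{\psi_2(v)+\phi(Dx_k-v)\}$ and set $u_k=\lambda D^T\nabla\phi(Dx_k-v_k)$.

**Step 2:** take $x_{k+1}\in\arg\min_x\{g(x)-\langle u_k,x\rangle\}$.

---

Under Assumption 1, it is proved in [1] that $J$ is convex, that $h$ is convex and differentiable, and that every limit point of $(x_k)$ minimizes $J$. Moreover, $u_k=\nabla h(x_k)$ for every choice of $v_k$. Thus only Step 2 can make the iterates ambiguous.

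### *B. Convergence Properties*

The next theorem limits what a counterexample can do. It combines the Bregman argument of Chen and Teboulle [11] with Hoffman's error bound [12].

**Theorem 1.** Under Assumption 1, let $(x_k)$ be generated by Algorithm 1.

1. The sequences $(u_k)$ and $(Ax_k)$ converge.
2. If $\psi_1$ is polyhedral and Step 2 has a unique solution for all large $k$, then $(x_k)$ converges.

*Proof.* 1) The cost is nonincreasing along the iterates, and its sublevel sets are bounded. Hence $(x_k)$ is bounded. Let $\bar x$ be a limit point, and put

$$D_h(x,x'):=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle\ge0.$$

Step 2 gives $u_k-u_{k+1}\in\partial J(x_{k+1})$. Since $\bar x$ minimizes $J$,

$$0\le\langle u_k-u_{k+1},x_{k+1}-\bar x\rangle=D_h(\bar x,x_k)-D_h(\bar x,x_{k+1})-D_h(x_{k+1},x_k).$$

Thus $D_h(\bar x,x_k)$ is nonincreasing. As $\nabla h$ is continuous, it tends to zero along a subsequence, and hence along the whole sequence.

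Every limit point $x'$ therefore satisfies $D_h(\bar x,x')=0$. This means that $\bar x$ minimizes $h-\langle\nabla h(x'),\cdot\rangle$, so $\nabla h(x')=\nabla h(\bar x)=:u$. Consequently $u_k\to u$. Since the graph of $\partial g$ is closed, all limit points of $(x_k)$ minimize $g-\langle u,\cdot\rangle$. By strict convexity of the squared norm, they share the same value of $Ax$.

2) If $d\in\ker A$, Assumption 1 gives $\nabla^2\phi(\zeta)Dd=0$ for all $\zeta$. Hence $\langle\nabla\phi(\zeta),Dd\rangle$ is constant in $\zeta$, and $u_k-u\in\operatorname{ran}A^T$.

Put $f:=\lambda\psi_1-\langle u,\cdot\rangle$. The objective of Step 2 is $f(x)$ plus a function of $Ax$. For large $k$, uniqueness therefore gives

$$\{x_k\}=\{x: Ax=Ax_k,\ f(x)\le f(x_k)\}.$$

These are systems of linear inequalities with a common coefficient matrix. By [12], the distance to the solution set of a feasible system is at most a constant, depending only on that matrix, times the constraint violation. Thus, for some $H$ and all large $k,l$,

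$$\|x_l-x_k\|_2\le H\big(\|Ax_l-Ax_k\|_2+|f(x_l)-f(x_k)|\big).$$

The function $f$ is continuous on its closed domain. By the proof of part 1, it has the same value at all limit points. Hence $(f(x_k))$ converges, and $(x_k)$ is a Cauchy sequence. □

Part 2 covers GMC, SSR, and LiGME with the $l_1$ kernel. We now show that it fails for the nuclear norm.

## III. A Programmable Class of Nuclear-Norm Models

Model (3) is the instance of (1)–(2) with $\lambda=1$, $D=\mathrm I$, $\psi_1=\psi_2=\|\cdot\|_*$ and $\phi=\frac\gamma2\|\mathcal A\cdot\|_2^2$. It satisfies Assumption 1. The Hessian condition holds because $\gamma\le1$, and the inner objective is coercive. Finally, since $\Psi\ge0$, the vector $\mathcal AX$ is bounded on each sublevel set of $J$. So is $h(X)$, which depends only on $\mathcal AX$, and hence so is $\|X\|_*$.

Let $\mathcal C:=\{w:\|\mathcal A^*w\|_2\le1\}$. Duality of the nuclear and spectral norms gives

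$$\mathcal A^*w\in\partial\|\cdot\|_*(X)\iff w\in\mathcal C\ \text{ and }\ \langle w,\mathcal AX\rangle=\|X\|_*. \tag{4}$$

Apply (4) to the solution $V_k$ of Step 1 and to $w_k:=\gamma\mathcal A(X_k-V_k)$. It shows that $w_k\in\mathcal C$ and that $\mathcal AV_k$ is normal to $\mathcal C$ at $w_k$. Algorithm 1 therefore reads

$$r_k=y+P_{\mathcal C}(\gamma\mathcal AX_k),\qquad X_{k+1}\in\arg\min_X\ \tfrac12\|r_k-\mathcal AX\|_2^2+\|X\|_*. \tag{5}$$

In particular, $X_0=0$ gives $r_0=y$.

### *A. Abstract Formulation*

A *network* consists of a finite directed graph with node set $Q$, a finite set $R$ of *registers*, and a *rule* $R\to R\times R$ on each edge. Loops are allowed, but parallel edges are not. Put $S:=Q\times R$, and choose small positive numbers $c=(c_s)_{s\in S}$.

The measurement space has coordinates

$$w=(\mu,\eta,a,b)\in\mathbb R\times\mathbb R\times\mathbb R^S\times\mathbb R^S.$$

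We write $\mu(w)$, $a_s(w)$, and so on for these coordinates, and $b_q:=(b_{q,i})_{i\in R}$. For each node $q$, define the symmetric matrix

$$G_q(a):=\sum_{q':\,q\to q'}\ \sum_{i\in R}a_{q',i}\,\frac{E_{jl}+E_{lj}}2,$$

where $(j,l)$ is the image of $i$ under the rule of $q\to q'$. Define $\mathcal A$ by letting $\mathcal A^*w$ be the rectangular block-diagonal matrix with the blocks of Table I.

TABLE I
THE DIAGONAL BLOCKS OF $\mathcal A^*w$

| Block | Value |
|---|---|
| Node block, for each $q\in Q$ | $N_q:=\begin{pmatrix}\mu&b_q^T\\ b_q&G_q(a)\end{pmatrix}$ |
| Row block, for each $s\in S$ | $\big((1+c_s)\ell_1+b_s,\ \ a_s\big)$ |
| Two scalar blocks | $\ell_1:=4\mu+\eta$ and $\ell_2:=(10\mu+2\eta)/3$ |

The observation is

$$y:=\big(m_*+\tfrac12,\ -\tfrac{15}4,\ 0,\ c\big),\qquad m_*:=\frac{21}{4\gamma}.$$

For $m>0$ and $t\in\mathbb R^R$, let $X(q,m,t)$ be the matrix that equals $m\binom1t\binom1t^T$ in the node block of $q$ and is zero elsewhere. Its measurements are

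$$\mu=m,\qquad b_q=2mt,\qquad a_{q',i}=mt_jt_l\quad(q\to q',\ i\mapsto(j,l)), \tag{6}$$

and all its other measurements vanish. The distinct matrices

$$Y_q:=X(q,m_*,0),\qquad q\in Q,$$

have the same measurements and the same nuclear norm, and hence the same cost.

The design has three effects. The node blocks compete for the shared measurement $\mu$, so a tiny input can decide where the whole iterate lies. The rank-one structure (6) multiplies pairs of inputs. The row blocks then square these products and pass them to the successor nodes.

In the rest of this section, thresholds and implied constants depend only on the network and $\gamma$. They do not depend on $c$.

### *B. Solution of the Two Subproblems*

**Proposition 1.** There is $\varepsilon_1>0$ with the following property. Suppose that $\eta(z)=0$, $\gamma\mu(z)\in[\frac{19}4,\frac{53}{10}]$, and

$$|a_s(z)|\le\varepsilon_1,\qquad|b_s(z)|\le c_s\le\varepsilon_1\qquad(s\in S).$$

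Then

$$y+P_{\mathcal C}(\gamma z)=\big(m_*+1,\ -\tfrac{19}4,\ (\sin\theta_s)_s,\ (\cos\theta_s-1)_s\big), \tag{7}$$

where $\theta_s:=\arctan\dfrac{\gamma a_s(z)}{1+c_s+\gamma b_s(z)}$.

*Proof.* We must show that the projection is

$$w:=\big(\tfrac12,\ -1,\ (\sin\theta_s)_s,\ (\cos\theta_s-1-c_s)_s\big).$$

At $w$, both scalar blocks equal one, the row blocks are $(\cos\theta_s,\sin\theta_s)$, and the node blocks have norm $\frac12+O(\varepsilon_1)$. Thus $w\in\mathcal C$.

The linear forms $\ell_1$, $\ell_2$ and

$$n_s:=\cos\theta_s\,\big((1+c_s)\ell_1+b_s\big)+\sin\theta_s\,a_s$$

are at most one on $\mathcal C$ and equal one at $w$. They are therefore normal to $\mathcal C$ at $w$. Define $\nu_s$ by

$$\big(1+c_s+\gamma b_s(z),\ \gamma a_s(z)\big)=(1+\nu_s)(\cos\theta_s,\sin\theta_s).$$

The first entry on the left is at least one, so $0\le\nu_s=O(\varepsilon_1)$. Comparing coordinates gives

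$$\gamma z-w=\sum_s\nu_sn_s+\Big(\tfrac{11}2-\gamma\mu(z)-\sum_s\nu_s(1+c_s)\cos\theta_s\Big)\ell_1+\tfrac32\Big(\gamma\mu(z)-\tfrac92\Big)\ell_2.$$

All coefficients are nonnegative when $\varepsilon_1$ is small. Hence $w=P_{\mathcal C}(\gamma z)$. □

Call a vector $r$ *admissible* if

$$(\mu(r),\eta(r))\in\big\{(m_*+\tfrac12,-\tfrac{15}4),\ (m_*+1,-\tfrac{19}4)\big\}$$

and $a_s(r)^2\le2|b_s(r)|$ for all $s$. Both $y$ and the vector (7) are admissible.

**Proposition 2.** There is $\varepsilon_2>0$ with the following property. Let all $c_s\le\varepsilon_2$, let $r$ be admissible, and suppose that a node $q$ satisfies

$$0<\beta:=\|b_q(r)\|_2\le\varepsilon_2,\qquad\|b_{q'}(r)\|_2\le\varepsilon_2\beta\quad(q'\ne q).$$

Then $\frac12\|r-\mathcal AX\|_2^2+\|X\|_*$ has a unique minimizer. It has the form $X(q,m,t)$, where, with $\bar m:=\mu(r)-1$,

$$0\le m-\bar m=O(\beta^2),\qquad t=\frac{b_q(r)}{1+2\bar m}+O(\beta^{3/2}). \tag{8}$$

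*Proof.* For $m\in[\bar m,\bar m+1]$ and $\|t\|_2\le\beta$, put

$$p:=r-\mathcal AX(q,m,t),\qquad G:=G_q(a(p)).$$

Admissibility and (6) give $a(p)=O(\beta^{1/2})$. For small $\varepsilon_2$, all the matrices $G_{q'}(a(p))$ thus have norm at most $\frac12$. The continuous map

$$(m,t)\mapsto\Big(\bar m+t^T(\mathrm I-G)t,\ \big((1+2m)\mathrm I-G\big)^{-1}b_q(r)\Big)$$

sends this compact convex set of pairs $(m,t)$ into itself. By Brouwer's theorem it has a fixed point, which satisfies (8). At the fixed point,

$$b_q(p)=(\mathrm I-G)t,\qquad\mu(p)=1-t^T(\mathrm I-G)t,$$

and therefore

$$N_q(p)\binom1t=\binom1t. \tag{9}$$

We claim that every other singular value of $\mathcal A^*p$ is less than one. Each node block is within $O(\beta^{1/2})$ of $\operatorname{diag}(1,0,\dots,0)$. All its eigenvalues except the largest are thus $O(\beta^{1/2})$. This settles the block of $q$.

For $q'\ne q$, we have $b_{q'}(p)=b_{q'}(r)$. The Schur complement of the lower right block in $\mathrm I-N_{q'}(p)$ is

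$$1-\mu(p)-b_{q'}(r)^T\big(\mathrm I-G_{q'}(a(p))\big)^{-1}b_{q'}(r)\ \ge\ \tfrac12\|t\|_2^2-2\varepsilon_2^2\beta^2.$$

By (8), this is positive for small $\varepsilon_2$. Hence $\|N_{q'}(p)\|_2<1$.

Finally, $(\ell_1(p),\ell_2(p))$ is within $O(\beta^2)$ of $(\frac14,\frac56)$ or $(-\frac34,\frac16)$. The scalar and row blocks thus also have norm less than one, which proves the claim.

By the claim and (9), $p\in\mathcal C$ and

$$\langle p,\mathcal AX(q,m,t)\rangle=m(1+\|t\|_2^2)=\|X(q,m,t)\|_*.$$

So $X(q,m,t)$ is a minimizer by (4).

Any minimizer $X'$ has the same residual $p$, by strict convexity of the squared norm. Hence $\langle\mathcal A^*p,X'\rangle=\|X'\|_*$. Since the singular value one of $\mathcal A^*p$ is simple, $X'$ is a nonnegative multiple of $X(q,m,t)$. The measurement $\mu$ forces this multiple to be one. □

### *C. One Iteration on a Logarithmic Scale*

Define the *level* of register $i$ at node $q$ by

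$$e_{q,i}(r):=-\log_2|b_{q,i}(r)|,$$

with value $+\infty$ if $b_{q,i}(r)=0$. A lower level means a larger input.

**Proposition 3.** There is an integer $K\ge4$ such that the following holds for all $c\in(0,2^{-K}]^S$. Suppose that $r_k$ is admissible, and that a node $q$ with $E:=\min_ie_{q,i}(r_k)<\infty$ satisfies:

- **(a)** every level of every other node is at least $E+K$;
- **(b)** $-\log_2c_{q,i}\le e_{q,i}(r_k)\le\frac54E$ for all $i\in R$.

Then $X_{k+1}$ is unique, has rank one, and satisfies

$$\|X_{k+1}-X(q,\mu(r_k)-1,0)\|_2\le K2^{-E}. \tag{10}$$

The vector $r_{k+1}$ is admissible, with $\mu(r_{k+1})=m_*+1$. For each edge $q\to q'$ whose rule sends $i$ to $(j,l)$,

$$\big|e_{q',i}(r_{k+1})-2e_{q,j}(r_k)-2e_{q,l}(r_k)\big|\le K. \tag{11}$$

All other levels of $r_{k+1}$ are infinite. For rational $\gamma$, such a $K$ is computable from the network and $\gamma$.

*Proof.* Condition (b) gives $E\ge K$. Moreover, $\beta=\|b_q(r_k)\|_2$ lies between $2^{-E}$ and $|R|^{1/2}2^{-E}$. By (a), Proposition 2 applies when $K$ is large. It gives $X_{k+1}=X(q,m,t)$ and (10).

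By (b), $\beta^{3/2}=O(2^{-K/4})\,|b_{q,i}(r_k)|$ for every $i$. Thus (8) is accurate in each component:

$$t_i=\big(1+O(2^{-K/4})\big)\frac{b_{q,i}(r_k)}{1+2\bar m}.$$

Since $2\bar m/(1+2\bar m)<1$, we get $|2mt_i|\le|b_{q,i}(r_k)|\le c_{q,i}$ for large $K$. Also $\gamma\bar m\in[\frac{19}4,\frac{21}4]$. By (6) and (8), Proposition 1 applies to $z=\mathcal AX_{k+1}$, so $r_{k+1}$ has the form (7).

The number $1-\cos\theta_s$ lies between two positive constant multiples of $a_s(z)^2$. Together with (6) and the estimate for $t_i$, this proves (11) for large $K$. It also shows that the remaining levels are infinite.

For a fixed integer $K$ and rational $\gamma$, exponentiating the level inequalities turns the assertion into a first-order sentence over the reals. A valid $K$ can therefore be found by testing $K=4,5,\dots$ with Tarski's decision procedure [13]. □

## IV. Nonconvergence and Undecidability

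### *A. An Example with Six Measurements*

**Theorem 2.** For every $\gamma\in(0,1]$, there are $\mathcal A:\mathbb R^{8\times10}\to\mathbb R^6$ and $y\in\mathbb R^6$ such that Algorithm 1, applied to (3) with $X_0=0$, has the following properties.

1. Step 2 has a unique solution at every iteration, and this solution has rank one.
2. $J(X_k)-\min J=O(2^{-4^k})$.
3. The odd and even iterates converge to two different global minimizers.

*Proof.* Take two nodes, one register, and the edges $1\to2$ and $2\to1$, each with the only possible rule. Table I then describes an $8\times10$ matrix depending on six coordinates. Let $K$ be given by Proposition 3, and set $c_1=2^{-2K}$ and $c_2=2^{-4K}$.

At $r_0=y$, conditions (a) and (b) hold at node 1 with $E_0=2K$. By induction, each $r_k$ with $k\ge1$ has exactly one finite level $E_k$. The node $q_k$ carrying this level alternates, and

$$E_{k+1}\ge4E_k-K.$$

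Indeed, this recursion gives $E_k\ge4^kK$, so (a) and (b) persist for all $k\ge1$. This proves property 1.

By (10) and $K\ge4$,

$$\|X_{k+1}-Y_{q_k}\|_2=O(2^{-4^{k+1}}). \tag{12}$$

Thus the odd iterates converge to $Y_1$ and the even iterates to $Y_2$. Both are minimizers by [1, Thm. 1]. The finite convex function $J$ is locally Lipschitz, so (12) also gives property 2. □

### *B. Simulation of Counter Machines*

A *two-counter machine* has two nonnegative integer counters, initially zero, and a finite list of instructions. Each instruction has one of three forms, where $\kappa\in\{1,2\}$:

- increase counter $\kappa$ and go to $q'$;
- if counter $\kappa$ is zero, go to $q'$; otherwise decrease it and go to $q''$;
- halt.

Whether such a machine halts is undecidable [14]. By duplicating instructions, we may assume that no increment jumps to itself.

The update (11) can add levels but cannot subtract them. We therefore store numbers as differences from a growing common offset. A similar offset device is used in the complexity analysis of value iteration [15].

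**Theorem 3.** Fix a rational $\gamma\in(0,1]$. From any two-counter machine, one can compute rational data $(\mathcal A,y)$ such that Algorithm 1, applied to (3) with $X_0=0$, has properties 1 and 2 of Theorem 2, and

$$(X_k)\text{ converges}\iff\text{the machine halts}.$$

Hence no algorithm decides convergence of the iterates, even on instances known to have those two properties.

*Proof.* *Construction.* Use eight registers: an origin $\mathsf o$, a unit $\mathsf u$, a guard $\mathsf g$, a flag $\mathsf f$, and four tallies $1^+,1^-,2^+,2^-$. The tallies $\kappa^+$ and $\kappa^-$ record the increments and decrements of counter $\kappa$. For a tally $\tau$, define the rules in Table II.

TABLE II
IMAGES OF THE REGISTERS UNDER THE EDGE RULES

| Rule | $\mathsf g$ | $\mathsf f$ | $\tau$ | Any other $i$ |
|---|---|---|---|---|
| idle | $(\mathsf g,\mathsf g)$ | $(\mathsf o,\mathsf o)$ | $(\tau,\mathsf o)$ | $(i,\mathsf o)$ |
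| add$(\tau)$ | $(\mathsf g,\mathsf g)$ | $(\mathsf o,\mathsf o)$ | $(\tau,\mathsf u)$ | $(i,\mathsf o)$ |
| test$(\tau)$ | $(\mathsf g,\mathsf g)$ | $(\tau,\tau)$ | $(\tau,\mathsf g)$ | $(i,\mathsf g)$ |

Each instruction $q$ is a node, with the following edges.

- An increment has the edge $q\to q'$ with rule add$(\kappa^+)$.
- A conditional has edges to two new nodes $q^0$ and $q^1$, with rules test$(\kappa^+)$ and test$(\kappa^-)$, respectively. The edge $q^0\to q'$ is idle, and $q^1\to q''$ has rule add$(\kappa^-)$.
- A halting instruction has an idle loop.

The run of the machine defines an infinite path $q_0,q_1,\dots$, which passes from a conditional $q$ to $q^0$ exactly when the tested counter is zero. Only halting nodes have loops. Hence the path is eventually constant if and only if the machine halts.

Compute $K$ from Proposition 3, and put $L:=2000K$. At the initial node $q_0$, set

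$$-\log_2c_{q_0,i}:=L+\begin{cases}100K,&i=\mathsf u,\\400K,&i=\mathsf g,\\50K,&i\in\{1^-,2^-\},\\0,&\text{otherwise}.\end{cases}$$

At all other nodes, set $c_{q,i}:=2^{-2L}$. The resulting data are rational.

We prove by induction that $r_k$ satisfies (a) and (b) at $q_k$. This holds for $r_0=y$. Assume it through time $k$, and write $e_i^j:=e_{q_j,i}(r_j)$.

*Condition (b).* Iterating (11) gives

$$4^j(L-K)\le e_i^j\le4^j(L+401K)\qquad(j\le k+1). \tag{13}$$

The ratio of the two bounds is $2401/1999<5/4$. At $j=k+1$, the lower bound exceeds $2L$. This proves (b) at time $k+1$.

*Accuracy of the counters.* Put $d_i^j:=2^{-j}(e_i^j-e_{\mathsf o}^j)$. By (11) and Table II, the step from $j$ to $j+1$ acts as follows, each time with an error of at most $K2^{-j}$:

- $d_{\mathsf u}$ is unchanged;
- $d_\tau$ increases by $d_{\mathsf u}^j$ under add$(\tau)$, and is otherwise unchanged;
- $d_{\mathsf g}$ is unchanged under a test rule, and otherwise doubles.

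In particular, $|d_{\mathsf u}^k-d_{\mathsf u}^j|\le2K2^{-j}$ for $j\le k$. Among the first $k$ edges of the path, let $N_\tau$ count those with rule add$(\tau)$, and let $N$ count those that are not tests. Summing the errors gives

$$|d_{\mathsf u}^k-100K|\le2K,\qquad|d_\tau^k-d_\tau^0-N_\tau d_{\mathsf u}^k|\le6K,\qquad d_{\mathsf g}^k\ge398K\,2^N. \tag{14}$$

Consequently, $d_i^k\ge-6K$ for all $i\ne\mathsf f$, and $d_\tau^k\le102K(N+1)$ for every tally.

*Condition (a).* If $q_k$ has one successor, all other nodes have infinite levels at time $k+1$, and (a) holds.

Otherwise $q_k$ tests a counter $\kappa$, whose value is $n=N_{\kappa^+}-N_{\kappa^-}$. By (14),

$$\big|d_{\kappa^+}^k-d_{\kappa^-}^k-(n\,d_{\mathsf u}^k-50K)\big|\le12K.$$

Thus $d_{\kappa^+}^k-d_{\kappa^-}^k$ is at most $-38K$ if $n=0$, and at least $36K$ if $n\ge1$. Let test$(\tau)$ be the rule of $q_k\to q_{k+1}$, and test$(\tau')$ the rule of the competing edge. In both cases,

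$$d_{\tau'}^k\ge d_\tau^k+36K.$$

By (11), the flag level of $q_{k+1}$ is at most

$$4e_{\mathsf o}^k+2^k\cdot4d_\tau^k+K.$$

Every level of the competing node is at least

$$4e_{\mathsf o}^k+2^k\min\{4d_{\tau'}^k,\ 2(d_{\mathsf g}^k-6K)\}-K.$$

The minimum is at least $4(d_\tau^k+36K)$, because

$$2(d_{\mathsf g}^k-6K)\ge796K(N+1)-12K\ge408K(N+1)+144K.$$

All levels of the competing node therefore exceed the flag level of $q_{k+1}$ by at least $142K$. The remaining nodes have infinite levels. This proves (a) and completes the induction.

*Conclusion.* Proposition 3 now gives property 1, and (10) with (13) gives (12). Some $Y_q$ is therefore a limit point, and hence a minimizer. All $Y_q$ have the same cost, so all are minimizers, and property 2 follows. Finally, by (12), $(X_k)$ converges if and only if $(q_k)$ is eventually constant. □

### *C. On Averaging and Convergence Rates*

**Corollary 1.** Fix a rational $\gamma\in(0,1]$. Consider the rational instances of (3) for which Algorithm 1, started from zero, has properties 1 and 2 of Theorem 2.

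1. On some such instance, the averages $\frac1k\sum_{j=1}^kX_j$ do not converge.
2. No computable function of the data bounds, on all such instances with convergent iterates, the time after which $X_k$ stays within distance one of its limit.

*Proof.* 1) Take a machine that increments counter 1 once and then alternates between two phases. The first phase empties counter 1 and increments counter 2 twice for each unit removed. The second phase does the reverse.

Phase number $n=0,1,\dots$ takes $4\cdot2^n+2$ steps of the path. The fraction of time spent at nodes of the first phase thus has both $\frac13$ and $\frac23$ as limit points. The matrices $Y_q$ are linearly independent, so (12) shows that the averages do not converge.

2) In the construction of Theorem 3, (10) gives $\|X_{k+1}-Y_{q_k}\|_2<1$ for $k\ge1$. Distinct matrices $Y_q$ are at distance $m_*>5$. A computable bound of the stated kind would therefore bound the running time of every halting machine, and so decide the halting problem. □

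## V. Concluding Remarks

The limit-point guarantee of [1] extends to convergence of the fitted measurements and, when the first kernel is polyhedral, to convergence of uniquely determined iterates. For the nuclear norm, the latter extension fails at every positive level of nonconvexity, and no algorithm can recognize the instances on which it fails.

These results concern exact iterations on designed instances with several minimizers. They do not predict oscillation for generic data or at a fixed numerical tolerance. Whether the same failure occurs when both kernels are the group $l_1$-norm remains open.
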